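# Eigenvalue Bounds for Subsampled Kernel Sums-of-Squares Using Lagrange Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel sums-of-squares replace a positive semi-definiteness (PSD) constraint on a whole domain by finitely many equalities. The main guarantee for this method, due to Muzellec, Bach and Rudi, is that an $m$ times differentiable constraint is then violated by at most $O(h^m)$, with explicit constants, where $h$ is the fill distance of the samples. Its proof relies on the theory of scattered data approximation. We give a proof that uses instead one Lagrange interpolation on a line and a telescoping sum. It covers matrix-valued kernels, requires a weaker condition on $h$, and yields a smaller constant. We also show that a simplified form of the constant, stated in the main text of the original paper, is not valid.

**Keywords:** kernel sums-of-squares, PSD constraints, scattered zeros, Lagrange interpolation

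## 1 Introduction

Many learning problems require a matrix-valued function to be PSD at every point of a domain, the typical example being the Hessian of a convex function. Building on the scalar models of Marteau-Ferey et al. (2020) and Rudi et al. (2020), Muzellec et al. (2021) proposed to require only that the function agree with a kernel sum-of-squares (SoS) at finitely many samples. They justify this by a lower bound on its eigenvalues over the whole domain (their Section 4 and Appendix B.5). We regard this bound as their main theorem: their quantitative guarantees all follow from it, while their representation results reduce to a projection or a matrix square root (see Appendix C).

The difficulty of the eigenvalue bound lies in an imported result, Theorem 13 of Rudi et al. (2020), which states that a smooth function with densely scattered zeros is small. The usual proof of such results (Wendland, 2004, Chapters 3 and 11; Narcowich et al., 2005) has four stages. One first localizes to interior cones. Markov's inequality for polynomials then shows that the samples form a norming set (Jetter et al., 1999). The Hahn–Banach theorem turns this into a local polynomial reproduction formula, which is finally applied to a multivariate Taylor expansion.

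Some shortcuts are available. The shortest complete route that we know applies the norming inequality directly to the Taylor polynomial (see, e.g., Yomdin, 2020). This removes the duality step, but the norming inequality must still be proved. Perturbing a fixed unisolvent set gives the rate $h^m$, but not the stated constants. Finally, one may restrict the function to a line containing $m$ zeros. Since such a line rarely exists, Yomdin (2021) replaces it with a curve, which requires higher-order chain rules and a discrete form of integral geometry.

Our starting point is that a line containing *one* zero is enough. The other $m-1$ interpolation nodes need not be samples: if their weights have total absolute value less than one, the unknown values at these nodes can be absorbed into the supremum being estimated.

Two ideas are borrowed. Following a line towards a nearby sample and absorbing a fraction of the supremum is how the norming inequality is proved for polynomials (Jetter et al., 1999; Wendland, 2004). Quadratically spaced nodes, and the factorial estimate of their weights, come from the dual polynomial for the OR function of Špalek (2008), who builds on ideas of Buhrman and Szegedy. Node sets of the form $\{1\}\cup\{cj^2\}$ appear in Bun and Thaler (2013, Section 4.6). What we add is to apply these weights to the smooth function itself, which makes multivariate polynomials unnecessary. We are not aware of an earlier proof of this kind.

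**Contributions.**

1. We prove the scattered zeros inequality from the Lagrange remainder formula (Lemma 2), without cones, norming sets, Markov's inequality or duality.
2. We deduce the eigenvalue bound for scalar and matrix-valued kernels (Theorems 1 and 5). The factor $18$ in the condition on $h$ becomes $4$, and the constant is smaller by a factor of at least $p^{m/2}$ in dimension $p$.
3. We show that, of the two forms of the bound given by Muzellec et al. (2021), only the one in their appendix holds in general (Remark 3).

## 2 Background and Setting

This section fixes notation and states the two textbook facts that we use.

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb S(\mathbb R^d)$ and $\mathbb S_+(\mathbb R^d)$ for the symmetric and PSD matrices of size $d$. Throughout, $m\ge1$ is an integer, $\mathcal X\subset\mathbb R^p$ is open, and $x_1,\dots,x_n\in\mathcal X$ are samples with fill distance
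$$h=\sup_{x\in\mathcal X}\min_{i\in[n]}\|x-x_i\|>0 .$$
For $g\in C^m(\mathcal X)$, let $|g|_m=\max_{|\alpha|=m}\sup_{\mathcal X}|\partial^\alpha g|$. For $F\in C^m(\mathcal X,\mathbb S(\mathbb R^d))$, let $\mathbf N_F$ be the $d\times d$ matrix with entries $|F_{ab}|_m$. We assume that these seminorms are finite, since the bounds below are otherwise void.

### 2.2 Kernels and Features

Let $k$ be a kernel on $\mathcal X$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$. The kernel is called $m$ times continuously differentiable if $\partial_x^\alpha\partial_y^\alpha k$ exists and is continuous for $|\alpha|\le m$. In that case $\mathcal H\subset C^m(\mathcal X)$, and
$$|\partial^\alpha f(x)|\le\|f\|_{\mathcal H}\,\big(\partial_x^\alpha\partial_y^\alpha k(x,x)\big)^{1/2},\qquad f\in\mathcal H,\ |\alpha|\le m \tag{1}$$
(Steinwart and Christmann, 2008, Corollary 4.36).

Factor the Gram matrix as $(k(x_i,x_j))_{i,j}=\mathbf R^T\mathbf R$ with $\mathbf R\in\mathbb R^{n\times n}$. The features of the SoS model are $\Psi_i=\mathbf R_{:,i}\otimes\mathbf I_d\in\mathbb R^{nd\times d}$. We only use the identity $\Psi_i^T\Psi_j=k(x_i,x_j)\mathbf I_d$, and the Gram matrix may be singular.

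### 2.3 Lagrange Interpolation

Let $\varphi\in C^m([0,T])$, and let $t_0,\dots,t_{m-1}\in(0,T]$ be distinct. Then, for some $\xi\in[0,T]$,
$$\varphi(0)=\sum_{j=0}^{m-1}a_j\varphi(t_j)+(-1)^m\,\frac{t_0\cdots t_{m-1}}{m!}\,\varphi^{(m)}(\xi),\qquad a_j=\prod_{l\ne j}\frac{t_l}{t_l-t_j}. \tag{2}$$
Indeed, let $P$ be the polynomial of degree less than $m$ that interpolates $\varphi$ at the nodes. Choose $\kappa$ so that $\varphi(t)-P(t)-\kappa\prod_j(t-t_j)$ also vanishes at $0$, and apply Rolle's theorem $m$ times.

## 3 Bounding the Violation of Subsampled PSD Constraints

We now bound the error made when the constraint $F(x)\succeq0$, $x\in\mathcal X$, is replaced by SoS equalities at the samples. The following assumptions are both made in the original theorem.

**Assumption 1 (Domain).** $\mathcal X$ is a union of open balls of radius $r>0$.

**Assumption 2 (RKHS).** There are constants $M$ and $D_m$ such that:

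- (a) for all $f,g\in\mathcal H$, we have $fg\in\mathcal H$ and $\|fg\|_{\mathcal H}\le M\|f\|_{\mathcal H}\|g\|_{\mathcal H}$;
- (b) $k$ is $m$ times continuously differentiable, and $|\partial_x^\alpha\partial_y^\alpha k|\le D_m^2$ for $|\alpha|=m$.

Our condition on the samples and our constant are
$$h\le r\quad\text{and}\quad4(m-1)^2h<r, \tag{3}$$
$$C_\star=(2m-1)\,\frac{4^{m-1}\,((m-1)!)^2}{m!}\,(2\sqrt p)^m .$$

**Theorem 1 (Eigenvalue bound).** *Suppose that Assumptions 1 and 2 and condition (3) hold. Let $F\in C^m(\mathcal X,\mathbb S(\mathbb R^d))$ and $\mathbf B\in\mathbb S_+(\mathbb R^{nd})$ satisfy $F(x_i)=\Psi_i^T\mathbf B\Psi_i$ for $i\in[n]$. Then, for all $x\in\mathcal X$,*
$$\lambda_{\min}(F(x))\ge-C_\star\big(\lambda_{\max}(\mathbf N_F)+MD_m\operatorname{tr}\mathbf B\big)\,h^m .$$

The proof is in Appendix B.2. As in the original argument, we subtract a sum of squares from $u^TFu$, for a unit vector $u$, to obtain a function that vanishes at the samples. We then apply the following lemma.

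**Lemma 2 (Scattered zeros).** *Suppose that Assumption 1 and condition (3) hold. If $g\in C^m(\mathcal X)$ vanishes at $x_1,\dots,x_n$, then $\sup_{\mathcal X}|g|\le C_\star|g|_m\,h^m$.*

The proof is in Appendix B.1, and its idea is as follows. Parameterize a line so that the point of interest is at $t=0$ and a nearby sample is at $t=1$. Apply (2) with the nodes $1,4,16,36,\dots$ The first node contributes nothing. The weight of the node $4j^2$ is at most $\frac1{2j-1}-\frac1{2j+1}$ in absolute value, and these bounds add up to less than one.

**Comparison with the original statement.** Muzellec et al. (2021, Appendix B.5) assume $h\le r\min\big(1,\frac1{18(m-1)^2}\big)$, which implies (3). In place of $C_\star$, they obtain
$$C_0=3\,\frac{p^m}{m!}\max\big(1,18(m-1)^2\big)^m .$$
For $m=1$, we have $C_\star=2\sqrt p$ and $C_0=3p$. For $m\ge2$, the inequalities $2m-1\le2^m$ and $(m-1)!\le(m-1)^m$ give $C_\star\le\frac{p^{m/2}}{m!}\big(16(m-1)^2\big)^m$. Hence $C_\star\le p^{-m/2}C_0$ for all $m$, and their theorem follows from Theorem 1 and its extension, Theorem 5.

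**Remark 3 (Off-diagonal entries are needed).** In their Section 4, Muzellec et al. replace $\lambda_{\max}(\mathbf N_F)$ by $\operatorname{tr}\mathbf N_F=\sum_a|F_{aa}|_m$. This is legitimate when $\mathbf N_F$ is PSD, for instance when $d=1$, and that form then follows from Theorem 1 too. In general it is false. For any samples, take $\mathbf B=0$ and
$$F=\begin{pmatrix}0&g\\g&0\end{pmatrix},\qquad g(x)=\prod_{i=1}^n\|x-x_i\|^2 .$$
The equalities hold and $\operatorname{tr}\mathbf N_F=0$, so the bound with the trace would give $F\succeq0$. However, $\lambda_{\min}(F(x))=-g(x)<0$ away from the samples.

## 4 Application to Convexity Constraints

Taking $p=d$ and letting $F$ be the Hessian $H_f$ of a function $f$, we recover the guarantee used for learning convex functions.

**Corollary 4.** *Let $f\in C^{m+2}(\mathcal X)$, and suppose that $F=H_f$ satisfies the hypotheses of Theorem 1. Then $f+\frac\eta2\|\cdot\|^2$ is convex on every convex subset of $\mathcal X$ whenever*
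$$\eta\ge C_\star\big(d\,|f|_{m+2}+MD_m\operatorname{tr}\mathbf B\big)h^m .$$

The proof is in Appendix B.3. In their analysis of the subsampling error, Muzellec et al. bound $\operatorname{tr}\mathbf N_{H_f}$ by $d\,|f|_{m+2}$, so Remark 3 does not affect that analysis.

## Conclusion and Future Work

The eigenvalue bound for subsampled kernel SoS constraints follows from one-dimensional interpolation through a single sample. We have not optimized the nodes. The best constant in Lemma 2, and the weakest admissible condition on $h/r$, are left for future work.

## Appendix A. Matrix-Valued Kernels

Let $K:\mathcal X\times\mathcal X\to\mathbb R^{d\times d}$ be a matrix-valued kernel, with RKHS $\mathcal H_K$ of $\mathbb R^d$-valued functions. Its features are matrices $\Psi_i\in\mathbb R^{nd\times d}$ such that $\Psi_i^T\Psi_j=K(x_i,x_j)$, for example the block columns of a Cholesky factor of the block Gram matrix. Write $\Psi=(\Psi_1|\cdots|\Psi_n)$. For $c=(c_1,\dots,c_n)\in(\mathbb R^d)^n$, the function $w=\sum_jK(\cdot,x_j)c_j$ satisfies
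$$w(x_i)=\Psi_i^T\Psi c,\qquad\|w\|_{\mathcal H_K}^2=\sum_{i,j}c_i^TK(x_i,x_j)c_j=\|\Psi c\|^2. \tag{4}$$
Following Muzellec et al. (2021), we relate $\mathcal H_K$ to a scalar RKHS.

**Assumption 3.** There are an RKHS $\mathcal H$ satisfying Assumption 2 and a constant $B_K$ such that the components of every $w\in\mathcal H_K$ belong to $\mathcal H$, and $\sum_{a=1}^d\|w^{(a)}\|_{\mathcal H}^2\le B_K\|w\|_{\mathcal H_K}^2$.

The setting of Section 3 is the case $K=k\,\mathbf I_d$, for which $\mathcal H_K=\mathcal H^d$ and $B_K=1$.

## Appendix B. Proofs

### B.1 Proof of Lemma 2

Let $q=m-1$. Fix an open ball $U\subset\mathcal X$ with radius $r$ and center $y$. By Assumption 1, it suffices to bound $S=\sup_U|g|$. We have $S<\infty$: a function with bounded gradient on a ball is bounded, and we apply this $m$ times, starting from $|g|_m<\infty$. Fix $x\in U$.

**Step 1: choosing a line.** Let $\theta=h/r\in(0,1]$. The point $x+\theta(y-x)$ lies in $U$, so it is within distance $h$ of a sample $x_i$. Set $v=x_i-x$ and $z=x+v/\theta$. Then
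$$\|z-y\|=\frac{\|x_i-x-\theta(y-x)\|}{\theta}\le r .$$
It follows that $\|v\|=\theta\|z-x\|\le2h$, and that
$$x+tv=(1-t\theta)x+t\theta z\in U\qquad\text{for }0\le t<r/h .$$
By (3), this range contains $[0,4q^2]$ and $[0,1)$. Moreover, $x+v=x_i\in\mathcal X$. Thus $\varphi(t)=g(x+tv)$ is of class $C^m$ on $[0,\max(1,4q^2)]$, and
$$\varphi(1)=0,\qquad|\varphi(4j^2)|\le S\ \ (j\in[q]),\qquad|\varphi^{(m)}|\le\|v\|_1^m\,|g|_m\le(2\sqrt p\,h)^m|g|_m. \tag{5}$$

**Step 2: bounding the weights.** In (2), take $t_0=1$ and $t_j=4j^2$ for $j\in[q]$. Fix $j\in[q]$. With products over $l\in[q]\setminus\{j\}$, we have
$$\prod l=\frac{q!}{j},\qquad\prod|l-j|=(j-1)!\,(q-j)!,\qquad\prod(l+j)=\frac{(q+j)!}{2j\cdot j!}.$$
Therefore
$$|a_j|=\frac1{4j^2-1}\prod\frac{l^2}{|l-j|\,(l+j)}=\frac2{4j^2-1}\cdot\frac{(q!)^2}{(q-j)!\,(q+j)!}.$$
The last fraction equals $\binom{2q}{q+j}/\binom{2q}{q}\le1$. Hence
$$\sum_{j=1}^q|a_j|\le\sum_{j=1}^q\Big(\frac1{2j-1}-\frac1{2j+1}\Big)=1-\frac1{2m-1}, \tag{6}$$
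which also holds when $q=0$.

**Step 3: conclusion.** The product of the nodes is $4^q(q!)^2$. Substituting (5) and (6) in (2) gives
$$|g(x)|=|\varphi(0)|\le\Big(1-\frac1{2m-1}\Big)S+\frac{4^q(q!)^2}{m!}\,(2\sqrt p\,h)^m|g|_m .$$
Taking the supremum over $x\in U$ and rearranging yields $S\le C_\star|g|_m\,h^m$. ∎

### B.2 Proof of Theorem 1

We prove the version for matrix-valued kernels, of which Theorem 1 is the case $K=k\,\mathbf I_d$.

**Theorem 5.** *Suppose that Assumptions 1 and 3 and condition (3) hold. Let $F\in C^m(\mathcal X,\mathbb S(\mathbb R^d))$ and $\mathbf B\in\mathbb S_+(\mathbb R^{nd})$ satisfy $F(x_i)=\Psi_i^T\mathbf B\Psi_i$ for $i\in[n]$. Then, for all $x\in\mathcal X$,*
$$\lambda_{\min}(F(x))\ge-C_\star\big(\lambda_{\max}(\mathbf N_F)+MD_mB_K\operatorname{tr}\mathbf B\big)\,h^m .$$

**Proof.** The reduction to Lemma 2 follows Rudi et al. (2020) and Muzellec et al. (2021).

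**Step 1: constructing the squares.** Write $\mathbf B=\sum_{l=1}^{nd}\beta_l\beta_l^T$, so that $\sum_l\|\beta_l\|^2=\operatorname{tr}\mathbf B$. For each $l$, choose $c$ such that $\Psi c$ is the orthogonal projection of $\beta_l$ on the range of $\Psi$. Then (4) provides $w_l\in\mathcal H_K$ with $w_l(x_i)=\Psi_i^T\beta_l$ and $\|w_l\|_{\mathcal H_K}\le\|\beta_l\|$. In particular, $F(x_i)=\sum_lw_l(x_i)w_l(x_i)^T$ for $i\in[n]$.

**Step 2: applying the lemma.** For a unit vector $u\in\mathbb R^d$, the function
$$g=u^TFu-\sum_l(u^Tw_l)^2$$
is of class $C^m$ and vanishes at the samples. Its first term satisfies
$$|u^TFu|_m\le\sum_{a,b}|u_a|\,|u_b|\,|F_{ab}|_m\le\lambda_{\max}(\mathbf N_F).$$
For the other terms, we use (1) with Assumption 2, then the Cauchy–Schwarz inequality, then Assumption 3:
$$|(u^Tw_l)^2|_m\le MD_m\|u^Tw_l\|_{\mathcal H}^2\le MD_m\sum_a\|w_l^{(a)}\|_{\mathcal H}^2\le MD_mB_K\|\beta_l\|^2 .$$
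Thus $|g|_m\le\lambda_{\max}(\mathbf N_F)+MD_mB_K\operatorname{tr}\mathbf B$. By Lemma 2,
$$u^TF(x)u\ge g(x)\ge-C_\star|g|_m\,h^m ,$$
and minimizing over $u$ gives the result. ∎

### B.3 Proof of Corollary 4

The entries of $\mathbf N_{H_f}$ lie in $[0,|f|_{m+2}]$, so $\lambda_{\max}(\mathbf N_{H_f})\le d\,|f|_{m+2}$. By Theorem 1, the Hessian $H_f+\eta\mathbf I_d$ of $f+\frac\eta2\|\cdot\|^2$ is PSD on $\mathcal X$. ∎

## Appendix C. The Representation Results

For completeness, we condense the arguments of Muzellec et al. (2021) for their three representation results. They are not used above, and we claim no novelty for them. Let $\Phi(x)v=(v_1k(x,\cdot),\dots,v_dk(x,\cdot))\in\mathcal H^d$, and let $F_A(x)=\Phi(x)^*A\Phi(x)$ for a PSD operator $A$ on $\mathcal H^d$.

**Representer theorem.** Consider the objective
$$L(F_A(x_1),\dots,F_A(x_n))+\lambda_1\operatorname{tr}A+\tfrac{\lambda_2}2\|A\|_{HS}^2,$$
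where $L$ is lower semi-continuous and bounded below, and $\lambda_1,\lambda_2\ge0$ are not both zero. Let $Vc=\sum_i\Phi(x_i)c_i$, and let $\Pi=VV^\dagger$ be the orthogonal projection on the range of $V$. Replacing $A$ by $\Pi A\Pi$ preserves each $F_A(x_i)$ and does not increase the penalty. These compressed operators form a closed finite-dimensional cone, on which the objective is coercive and lower semi-continuous. There is therefore a minimizer of the form $V\mathbf CV^*$, with $\mathbf C=V^\dagger A(V^\dagger)^*\succeq0$. If the minimum is finite, $L$ is convex and $\lambda_2>0$, the minimizer is unique by strict convexity.

**Universality.** If a matrix-valued function $W$ has columns $w_1,\dots,w_d\in\mathcal H^d$, then $A=\sum_lw_l\otimes w_l$ has finite trace and $F_A=WW^T$. Let $G$ be continuous and PSD-valued on a compact set. If $k$ is universal, the entries of the continuous function $G^{1/2}$ are uniform limits of elements of $\mathcal H$. Hence $G$ is a uniform limit of functions $F_A$.

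**Hessians.** If $f\in C^{s+2}(\mathcal X)$ is strongly convex, then $W=H_f^{1/2}$ is of class $C^s$, because the square root is smooth on positive-definite matrices. When $C^s(\mathcal X)\subset\mathcal H$, the same construction gives $F_A=H_f$.
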